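\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\spark}{\operatorname{spark}}

\begin{document}

\title{Sparse recovery limits of Zadoff-Chu readouts in\\ two-dimensional Fourier compressed sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $P\times P$ Fourier grid, with $P$ an odd prime, can be read out with $K<P$ samples per row by applying Zadoff-Chu shifts to one row pattern. Myers showed that this minimizes the mutual coherence when the row pattern is a difference set. We study how far the resulting recovery guarantee can be improved. For every row pattern, we prove that the sensing matrix has spark at least $K+(P+1)/2$ if $K<P/2$, and at least $2P+K(2K-P-1)$ if $K>P/2$. The bound is exact at $K=1$ and $K=P-1$, and for suitable row patterns at $K=(P\pm1)/2$. At $K=1$, it raises the guaranteed identifiable sparsity from about $\sqrt P/2$ to about $P/4$. At every budget, signals that occupy $o(P)$ columns are distinguished from one another up to sparsity $(1/2-o(1))PK$. These gains need not survive noise: for $K\le(P-2)/4$, we construct a signal of sparsity $O(K^{3/2}\sqrt P)$ on which even noiseless $\ell_1$ minimization fails.
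\end{abstract}

\section{Introduction}
Some radar and imaging receivers can acquire only a few measurements from each channel. Myers \cite{myers} modeled this restriction as two-dimensional (2D) Fourier compressed sensing (CS) with $K$ samples in every row, and derived a lower bound on the mutual coherence $\mu$. On a $P\times P$ grid with $P$ an odd prime, the bound is attained by shifting a cyclic difference set from row to row according to a Zadoff-Chu (ZC) law. The case $K=1$ is due to \cite{kumari}, and its CS matrix is the chirp matrix of \cite{applebaum}.

\par Coherence is only a proxy for recovery. All $s$-sparse signals have distinct measurements if and only if $2s$ is smaller than the spark, the least number of linearly dependent columns of the CS matrix. The spark is at least $1+1/\mu$ \cite{donoho}. For $M=PK$ measurements and $K<P/2$, this certifies a sparsity of order $\sqrt M$ at best. Explicit matrices with stable recovery beyond this scale have been designed \cite{bourgain,kummerle}, but here the matrix is prescribed by the readout. For 1D Fourier matrices of prime size, Chebotar\"ev's theorem gives the largest possible spark \cite{tao,frenkel}. That theorem fails on a $P\times P$ grid, where Meshulam's uncertainty inequality \cite{meshulam} yields only a spark of at least $K+1$. The closest result that we know is the support inequality of Fiorentino and Weigert \cite{fiorentino} for mutually unbiased bases, which is tied to the budget $K=P-1$.

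\par We prove a Chebotar\"ev-type theorem for ZC readouts, valid for every odd prime $P$ and every row pattern of size $1\le K<P$. Our results are as follows.
\begin{itemize}
\item We derive a lower bound on the spark. It is linear in $M$ when $K$ is bounded, and also when $K\ge(1/2+\delta)P$ for a fixed $\delta>0$. At every budget, signals that occupy $o(P)$ columns are distinguished from one another up to sparsity $(1/2-o(1))M$.
\item We show that the spark is exactly $(P+3)/2$ for $K=1$ and $(P-1)^2+2$ for $K=P-1$. For two explicit row patterns with $K=(P\mp1)/2$, it is exactly $P$ and $2P$. At every budget, some row pattern comes within a factor of two of our bound.
\item For $K\le(P-2)/4$, we construct a signal of sparsity $O(K^{3/2}\sqrt P)$ that $\ell_1$ minimization does not recover. At $K=1$, the coherence guarantee therefore has the right order for $\ell_1$ recovery, but is too small by a factor of about $\sqrt P/2$ for identifiability.
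\end{itemize}

\section{2D-Fourier CS with a Zadoff-Chu readout}
Let $P$ be an odd prime and $\zeta=e^{-j2\pi/P}$. Matrix indices run over $\{0,\ldots,P-1\}$, which we identify with the field $\mathbb F_P$. A signal $\mathbf X\in\mathbb C^{P\times P}$ has the unitary 2D discrete Fourier transform (DFT)
\begin{equation}
H(x,y)=\frac1P\sum_{a,b}X(a,b)\,\zeta^{ax+by}.
\end{equation}
We write $\|\mathbf X\|_0$ for its number of non-zero entries and $\|\mathbf X\|_1$ for the sum of their magnitudes. The signal \emph{occupies} column $b$ if $X(a,b)\ne0$ for some $a$.

\par A row pattern is a set $\mathcal S\subset\mathbb F_P$ of size $K$, where $1\le K<P$. The design in \cite{myers} samples $\mathbf H$ at $(x,x(x+1)/2+u)$ for all $x\in\mathbb F_P$ and $u\in\mathcal S$. In $\mathbb F_P$,
\begin{equation*}
ax+b\Big(\frac{x(x+1)}2+u\Big)=\Big(a+\frac b2\Big)x+\frac b2\,(x^2+2u).
\end{equation*}
The map $(a,b)\mapsto(a+b/2,b/2)$ permutes the entries of $\mathbf X$ and takes columns to columns. After applying it and renaming $2\mathcal S$ as $\mathcal S$, the readout becomes
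\begin{equation}\label{eq:readout}
\Omega=\{(x,x^2+u):x\in\mathbb F_P,\ u\in\mathcal S\}.
\end{equation}
We use this form throughout, and denote its $M\times P^2$ CS matrix by $\mathbf A$. We do not assume that $\mathcal S$ is a difference set.

\par We call $\mathbf X\neq\mathbf 0$ a \emph{null signal} if $\mathbf H$ vanishes on $\Omega$. Thus, $\spark(\mathbf A)$ is the smallest value of $\|\mathbf X\|_0$ over null signals. When $\mathcal S$ is a difference set, the coherence computed in \cite{myers} gives
\begin{equation}\label{eq:coh}
\spark(\mathbf A)\ge1+\frac1\mu=1+\sqrt{\frac{KP(P-1)}{P-K}},
\end{equation}
and $\ell_1$ minimization recovers every signal with fewer than $(1+1/\mu)/2$ non-zero entries \cite{donoho}.

\section{Spark lower bound\\ for a Zadoff-Chu readout}
The proofs of Chebotar\"ev's theorem in \cite{tao,frenkel} reduce a linear dependence modulo $\zeta-1$. If we do so directly, every chirp $\zeta^{ax+bx^2}$ becomes $1$. We first rescale $x$ by a square root of $\zeta-1$. At this scale, the quadratic phases survive as distinct Gaussians, while a combination of $m$ linear phases becomes a polynomial of degree less than $m$. Sparsity is thereby converted into degree. We then bound the degrees by counting the zeros of a Wronskian, a classical argument that is also used for subspace designs in \cite{guruswami}.

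\begin{theorem}[Spark bound]\label{thm:bound}
Let $P$ be an odd prime and let $\mathcal S$ be any row pattern of size $1\le K<P$. Then $\spark(\mathbf A)\ge\kappa$, where
\begin{equation}\label{eq:kappa}
\kappa=\begin{cases}
K+(P+1)/2,& K<P/2,\\
2P+K(2K-P-1),& K>P/2.
\end{cases}
\end{equation}
Moreover, if a null signal $\mathbf X$ occupies $c$ columns, then $c>K$ and
\begin{equation}\label{eq:cols}
\|\mathbf X\|_0>M-2K(c-K).
\end{equation}
\end{theorem}
\begin{IEEEproof}
\emph{Step 1: Reducing the chirps.} Let $\varpi^2=\zeta-1$. Let $R$ be the ring generated by $\varpi$ and the rationals whose denominators are prime to $P$. The number $\varpi$ is a root of $((1+t^2)^P-1)/t^2$, which is Eisenstein at $P$. Hence, $R$ is a discrete valuation ring with maximal ideal $\varpi R$, residue field $\mathbb F_P$, and fraction field $\mathbb Q(\varpi)$ \cite[Ch.~I, \S6]{serre}. In particular, $1,\ldots,P-1$ are units of $R$.

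Define the function $\xi(x)=\varpi x$ on the integers $x=0,\ldots,P-1$. Let $\Lambda$ be the ring of functions on this set that are polynomials in $\xi$ over $R$. Division by the monic polynomial $\prod_x(Z-\varpi x)$ shows that $\Lambda$ is isomorphic to the quotient of $R[Z]$ by this polynomial. Reduction modulo $\varpi\Lambda$ is therefore a ring homomorphism
\begin{equation}
\Lambda\longrightarrow\mathbb F_P[Z]/(Z^P),\qquad \xi\longmapsto Z.
\end{equation}
By Lagrange interpolation, every $R$-valued function $f$ is a polynomial in $x$ over $R$ of degree less than $P$. Thus, $\varpi^{P-1}f\in\Lambda$.

Expanding $(1+\varpi^2)^{bx^2}$ by the binomial theorem gives
\begin{equation}
\zeta^{bx^2}=\sum_{k=0}^{P-1}\frac1{k!}\prod_{i=0}^{k-1}(b\xi^2-i\varpi^2)+\varpi^{2P}f_b
\end{equation}
for some $R$-valued $f_b$. The last term lies in $\varpi\Lambda$. So $\zeta^{bx^2}$ lies in $\Lambda$ and reduces to $E(bZ^2)$, where $E(Y)=\sum_{k<P}Y^k/k!$. Similarly,
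\begin{equation}
\theta=\frac{\zeta^x-1}{\varpi}=\sum_{k=1}^{P-1}\frac{\varpi^{k-1}}{k!}\prod_{i=0}^{k-1}(\xi-i\varpi)
\end{equation}
lies in $\Lambda$ and reduces to $Z$.

\emph{Step 2: Reducing the signal.} Let $\mathbf X$ be a null signal. The entries of $\mathbf A$ lie in $\mathbb Q(\varpi)$, so there is a null signal over this field whose support is contained in that of $\mathbf X$. It suffices to treat this signal, which we again call $\mathbf X$. Let $m_b$ be the number of non-zero entries in its column $b$, and set
\begin{equation}
G_b(Z)=\sum_aX(a,b)(1+\varpi Z)^a=\sum_l\varpi^l\gamma_{b,l}Z^l,
\end{equation}
where $\gamma_{b,l}=\sum_aX(a,b)\binom al$. Multiply $\mathbf X$ by an integer power of $\varpi$ so that all $G_b$ lie in $R[Z]$ and their reductions $\bar G_b\in\mathbb F_P[Z]$ are not all zero. We claim that
\begin{equation}\label{eq:deg}
\deg\bar G_b<m_b\quad\text{whenever }\bar G_b\ne0.
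\end{equation}
Consider the square matrix $[\binom al]$, with $a$ in the support of column $b$ and $0\le l<m_b$. Its determinant is $\prod_{a<a'}(a'-a)/\prod_l l!$, a unit of $R$. Each $X(a,b)$ is therefore an $R$-linear combination of the $\gamma_{b,l}$ with $l<m_b$, all of which lie in $\varpi^{1-m_b}R$. It follows that $\gamma_{b,l}\in\varpi^{1-m_b}R$ for every $l$. For $l\ge m_b$, the coefficient $\varpi^l\gamma_{b,l}$ then lies in $\varpi R$, which proves \eqref{eq:deg}.

\emph{Step 3: Reducing the measurements.} Put $V_b=G_b(\theta)\zeta^{bx^2}\in\Lambda$. Since $1+\varpi\theta=\zeta^x$,
\begin{equation*}
\sum_bV_b(x)\zeta^{bu}=P\,H(x,x^2+u)=0,\qquad u\in\mathcal S.
\end{equation*}
Divide $\sum_bV_bz^b\in\Lambda[z]$ by the monic polynomial $\prod_{u\in\mathcal S}(z-\zeta^u)$. At each $x$, the remainder has degree less than $K$ and $K$ distinct roots, so it is zero. After reduction, the divisor becomes $(z-1)^K$. Applying $(z\,d/dz)^i$ and setting $z=1$, we obtain, with $0^0=1$,
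\begin{equation}\label{eq:relZ}
\sum_bb^i\,\bar G_b(Z)E(bZ^2)\equiv0\pmod{Z^P},\quad 0\le i<K.
\end{equation}

The even and odd parts of \eqref{eq:relZ} vanish separately. Choose a parity $e\in\{0,1\}$ that occurs in some $\bar G_b$, and write the part of $\bar G_b$ with this parity as $Z^eg_b(Z^2)$. Define
\begin{equation*}
\mathcal B=\{b:g_b\ne0\},\quad\rho=|\mathcal B|,\quad n=\frac{P+1}2-e,
\end{equation*}
and $d_b=\deg g_b$ for $b\in\mathcal B$. By \eqref{eq:deg},
\begin{equation}\label{eq:mb}
m_b\ge2d_b+1+e,
\end{equation}
and in particular $d_b<n$. Furthermore,
\begin{equation}\label{eq:relY}
\sum_{b\in\mathcal B}b^ig_b(Y)E(bY)\equiv0\pmod{Y^n},\quad0\le i<K.
\end{equation}

Write $g_b=\sum_lg_{b,l}Y^l$. On the $n$-dimensional space of polynomials $f\in\mathbb F_P[t]$ of degree less than $n$, define the functionals
\begin{equation}
\ell_b(f)=\sum_{l=0}^{d_b}g_{b,l}f^{(l)}(b),\qquad b\in\mathcal B.
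\end{equation}
For $k<n$, the value $\ell_b(t^k)$ is $k!$ times the coefficient of $Y^k$ in $g_b(Y)E(bY)$. Thus, \eqref{eq:relY} gives
\begin{equation}\label{eq:rel}
\sum_{b\in\mathcal B}b^i\ell_b=0,\qquad0\le i<K.
\end{equation}
If $f$ has a zero of order exactly $d_b$ at $b$, then $\ell_b(f)\ne0$, because $d_b<P$. Taking $f=(t-b)^{d_b}$ shows that no $\ell_b$ is zero. The coefficients in \eqref{eq:rel} form a Vandermonde matrix, so $\rho>K$ and the $\ell_b$ span a space of dimension at most $\rho-K$.

\emph{Step 4: Counting zeros.} Let $\nu=n+K-\rho$. We show that
\begin{equation}\label{eq:sumd}
\sum_{b\in\mathcal B}d_b\ge K\nu.
\end{equation}
We may assume that $\nu\ge1$. The common kernel of the $\ell_b$ contains a subspace $\mathcal V$ of dimension $\nu$. For a basis $f_0,\ldots,f_{\nu-1}$ of $\mathcal V$, let
\begin{equation*}
W(t)=\det\big[f_k^{(l)}(t)\big]_{0\le k,l<\nu}.
\end{equation*}
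A change of basis multiplies $W$ by a non-zero constant.

First, choose a monic basis with degrees $\delta_0<\cdots<\delta_{\nu-1}<n$. Then $W$ has degree at most $\sum_k(\delta_k-k)$, and its coefficient in that degree is $\prod_{k<k'}(\delta_{k'}-\delta_k)$. This product is non-zero in $\mathbb F_P$, as $n\le P$. Hence,
\begin{equation*}
W\ne0,\qquad\deg W\le\nu(n-\nu)=\nu(\rho-K).
\end{equation*}

Next, fix $b\in\mathcal B$ and choose a basis with orders of vanishing $o_0<\cdots<o_{\nu-1}$ at $b$. Since $\ell_b$ vanishes on $\mathcal V$, no $o_k$ equals $d_b$. Therefore, $o_k\ge k$ for all $k$, and $o_k\ge k+1$ for $k\ge d_b$. Every term of the determinant then vanishes at $b$ to order at least $\sum_k(o_k-k)\ge\nu-d_b$. Summing over $\mathcal B$ gives $\rho\nu-\sum_bd_b\le\nu(\rho-K)$, which is \eqref{eq:sumd}.

\emph{Step 5: Counting entries.} From \eqref{eq:mb} and \eqref{eq:sumd},
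\begin{equation}\label{eq:master}
\|\mathbf X\|_0\ge(1+e)\rho+2K\max\{0,\,n+K-\rho\},
\end{equation}
where $K<\rho\le c\le P$. Since $2n\ge P-1$, the right side is at least $(\rho-K)+K(P+2K-2\rho)$. This proves \eqref{eq:cols}.

As a function of $\rho$, the right side of \eqref{eq:master} is non-increasing up to $n+K$ and increasing afterwards. It is thus at least $(1+e)(n+K)\ge K+(P+1)/2$, which settles the case $K<P/2$. If $K>P/2$, then $n+K\ge P$ and the minimum is attained at $\rho=P$. Its value is $\kappa$ for $e=1$, and $\kappa+2K-P$ for $e=0$.
\end{IEEEproof}

\begin{corollary}\label{cor:cols}
Consider the signals with at most $s$ non-zero entries that occupy at most $r$ columns, whose locations are unknown. Distinct signals in this class have distinct measurements whenever
\begin{equation}\label{eq:ident}
2s\le M-2K(2r-K).
\end{equation}
Indeed, their difference occupies at most $2r$ columns, so \eqref{eq:cols} prevents it from being a null signal. For $r=o(P)$, condition \eqref{eq:ident} allows $s=(1/2-o(1))M$. If $r>K$, no set of $M$ linear measurements allows $s>M/2$, since any $M+1$ positions within $K+1$ columns support a null vector, which splits into two $s$-sparse parts.
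\end{corollary}

\par The standard basis of $\mathbb C^P$ and the $P$ chirp bases $\{P^{-1/2}\zeta^{ax+bx^2}\}_{a}$, one for each $b$, are mutually unbiased. Fiorentino and Weigert \cite{fiorentino} proved that a non-zero vector has at least $(P+1)^2/2$ non-zero coefficients in these bases together, and found the true minimum for $P\le7$. Theorem~\ref{thm:bound} gives it for all odd primes.

\begin{corollary}\label{cor:mub}
For every odd prime $P$, the minimum total number of non-zero coefficients of a vector $f\ne0$ in these $P+1$ bases is $P^2-P+2$.
\end{corollary}
\begin{IEEEproof}
Set $H(x,x^2)=f(x)$, and $H=0$ elsewhere. The corresponding $\mathbf X$ lists the coefficients of $f$ in the chirp bases, up to scale. It is a null signal for $\mathcal S=\mathbb F_P\setminus\{0\}$, for which $\kappa=P^2-2P+3$. So at most $2P-3$ of these coefficients vanish, and some chirp basis, say basis $b$, contains at most one zero.

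Multiplication by $\zeta^{-bx^2}$ followed by the DFT takes basis $b$ to the standard basis. By completing the square in a Gauss sum, this map permutes the $P+1$ bases, up to phases and ordering. The same count then shows that the $P$ bases other than basis $b$ contain at most $2P-3$ zeros. Hence, at most $2P-2$ of the $P(P+1)$ coefficients vanish. Equality holds when $f(1)=1$, $f(-1)=-1$, and $f=0$ elsewhere.
\end{IEEEproof}

\section{Constructions of signals\\ that a Zadoff-Chu readout misses}
We first construct null signals that limit any improvement of Theorem~\ref{thm:bound}. They use either the symmetry of $\Omega$ under $x\mapsto-x$ or a line that $\Omega$ nearly avoids. Let $\mathcal N$ be the set of the $(P-1)/2$ elements $u\in\mathbb F_P$ for which $-u$ is not a square. When $P\equiv3\pmod4$, both $\mathcal N$ and $\mathcal N\cup\{0\}$ are Paley difference sets, so both give coherence-optimal readouts in \cite{myers}.

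\begin{theorem}[Sharpness]\label{thm:sharp}
Let $P$ be an odd prime and $1\le K<P$.
\begin{enumerate}
\item For every $\mathcal S$, the sparsest null signal that occupies $K+1$ columns has $K(P-1)+2$ non-zero entries.
\item If $K=1$ or $K=P-1$, then $\spark(\mathbf A)=\kappa$. The two values are $(P+3)/2$ and $(P-1)^2+2$.
\item If $\mathcal S\subseteq\mathcal N$ or $\mathcal S\supseteq\mathcal N\cup\{0\}$, then $\spark(\mathbf A)<2\kappa$. The spark is $\kappa=P$ for $\mathcal S=\mathcal N$, and $\kappa=2P$ for $\mathcal S=\mathcal N\cup\{0\}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
1) If $c=K+1$, then $\rho=K+1$, and \eqref{eq:master} gives at least $\min\{KP+1,K(P-1)+2\}=K(P-1)+2$ entries. For the converse, impose $X(-a,b)=-X(a,b)$. Then $H(-x,y)=-H(x,y)$, so vanishing on $\Omega$ amounts to $K(P-1)/2$ linear equations. Any $K(P-1)/2+1$ pairs of positions $(\pm a,b)$ with $a\neq0$ therefore support a null signal. These pairs can be chosen within $K+1$ columns.

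2) The case $K=P-1$ follows from part 1 and Theorem~\ref{thm:bound}. For $K=1$, consider signals supported on the row $a=0$. Their transforms depend only on $y$, which takes $(P+1)/2$ values on $\Omega$. Any $(P+3)/2$ positions in this row thus support a null signal.

3) Let $\mathcal T=\{x:(x,0)\in\Omega\}=\{x:-x^2\in\mathcal S\}$. Its size is $0$ in the first case and $2K-P<P$ in the second. Define
\begin{equation*}
H(x,0)=\prod_{x'\in\mathcal T}(\zeta^x-\zeta^{x'}),\qquad H(x,y)=0\ \text{ for }y\ne0.
\end{equation*}
This matrix is non-zero and vanishes on $\Omega$. Its inverse DFT is supported on the rows $0\le a\le|\mathcal T|$. Hence, the spark is at most $P$ in the first case and at most $2P+P(2K-P-1)$ in the second. Comparing with \eqref{eq:kappa} proves the claims.
\end{IEEEproof}

\par Next, we construct null signals that are not sparse but are close to sparse. We use a periodized Gaussian, which was employed in \cite{bandeira} to concentrate a vector and its DFT simultaneously. Here, its width is chosen so that its DFT stays concentrated under $K+1$ consecutive chirp modulations.

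\begin{theorem}[Limit of stable recovery]\label{thm:gauss}
Let $P$ be an odd prime, $\mathcal S$ any row pattern of size $1\le K<P$, and $L$ an integer with $1\le L\le(P-1)/2$. Set $\varepsilon=e^{-\pi L^2/(4KP)}$. There are signals $\mathbf X_0\ne\mathbf 0$ and $\mathbf X_1$ with equal measurements, supported on the same $K+1$ columns, such that
\begin{equation}\label{eq:gauss}
\|\mathbf X_0\|_0\le(K+1)(2L+1),\quad
\|\mathbf X_1\|_1\le\frac{\varepsilon\,\|\mathbf X_0\|_1}{1-\varepsilon}.
\end{equation}
In particular, if $K\le(P-2)/4$, then $\ell_1$ minimization fails on a signal with at most $(K+1)(2\lceil\sqrt{KP}\rceil+1)$ non-zero entries.
\end{theorem}
\begin{IEEEproof}
Define
\begin{align*}
g(x)&=\sum_{k\in\mathbb Z}e^{-2\pi K(x+kP)^2/P},\\
\phi(y)&=\prod_{u\in\mathcal S}(\zeta^y-\zeta^u)=\sum_{b=0}^K\phi_b\zeta^{by},
\end{align*}
where $\phi_K=1$. The matrix $H(x,y)=g(x)\phi(y-x^2)$ vanishes on $\Omega$. Its inverse DFT $\mathbf X$ is supported on the columns $0\le b\le K$. With $\tau_b=2K-2jb$, Poisson summation gives
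\begin{align}
X(a,b)&=\phi_b\sum_{x\in\mathbb Z}e^{-\pi\tau_bx^2/P}e^{j2\pi ax/P}\nonumber\\
&=\phi_b\sqrt{\frac P{\tau_b}}\sum_{v\in a+P\mathbb Z}e^{-\pi v^2/(P\tau_b)}.\label{eq:poisson}
\end{align}
Let $\mathbf X_0$ collect the terms with $|v|\le L$, and let $\mathbf X_1=\mathbf X_0-\mathbf X$. The two signals have equal measurements, and $\mathbf X_0$ has the stated sparsity.

The exponential in \eqref{eq:poisson} has magnitude $e^{-\beta_bv^2}$, where
\begin{equation*}
\beta_b=\frac{\pi K}{2P(K^2+b^2)}\ge\frac{\pi}{4KP}.
\end{equation*}
Since $(L+k)^2\ge L^2+k^2$ for $k\ge0$,
\begin{equation*}
\sum_{|v|>L}e^{-\beta_bv^2}\le\varepsilon\sum_{v\in\mathbb Z}e^{-\beta_bv^2}.
\end{equation*}
The terms with $|v|\le L$ lie in distinct entries, so they do not cancel. Applying the triangle inequality to the remaining terms and summing over $b$ proves \eqref{eq:gauss}.

If $K\le(P-2)/4$, we can take $L=\lceil\sqrt{KP}\rceil\le(P-1)/2$. Then $\varepsilon\le e^{-\pi/4}<1/2$, so $\|\mathbf X_1\|_1<\|\mathbf X_0\|_1$.
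\end{IEEEproof}

\par With noise, this obstruction applies to every decoder. Each measurement of $\mathbf X_0$ has magnitude at most $\|\mathbf X_1\|_1/P$, which decays as $e^{-\pi L^2/(4KP)}$ relative to $\|\mathbf X_0\|_1$. Noise of this size can make $\mathbf X_0$ indistinguishable from zero.

\section{Numerical Results}
Table~\ref{tab:values} evaluates \eqref{eq:coh} and Theorem~\ref{thm:sharp}; it involves no simulation. Its first four rows cover the four budgets studied for the $11\times11$ grid in \cite{myers}. For $K=(P-1)/2$ and $K=(P+1)/2$, we use $\mathcal S=\mathcal N$ and $\mathcal S=\mathcal N\cup\{0\}$. For other row patterns of those two sizes, the spark and the last column are lower bounds.

\begin{table}[h]
\centering
\caption{Largest $s$ for which all $s$-sparse signals are identifiable}
\label{tab:values}
\begin{tabular}{rrrrr}
\hline
$P$ & $K$ & Spark & $s$ certified by \eqref{eq:coh} & Exact $s$\\
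\hline
11 & 1 & 7 & 2 & 3\\
11 & 5 & 11 & 5 & 5\\
11 & 6 & 22 & 6 & 10\\
11 & 10 & 102 & 17 & 50\\
\hline
1019 & 1 & 511 & 16 & 255\\
1019 & 509 & 1019 & 509 & 509\\
1019 & 510 & 2038 & 510 & 1018\\
1019 & 1018 & 1036326 & 16248 & 518162\\
\hline
\end{tabular}
\end{table}

\par Every readout in the table has optimal coherence for its budget, yet the samples are used very unevenly. For $P=1019$, raising the budget from $1$ to $509$ only about doubles the identifiable sparsity. One further sample per row doubles it again. For $K=1$ on this grid, all $255$-sparse signals are identifiable, while Theorem~\ref{thm:gauss} gives a $130$-sparse signal on which $\ell_1$ minimization fails.

\section{Conclusions}
We bounded the spark of every ZC readout on a square grid of odd prime size. As a guarantee over all row patterns, the bound is exact for $K\in\{1,(P\pm1)/2,P-1\}$ and within a factor of two at every other budget. Signals that occupy $o(P)$ columns are distinguished from one another up to asymptotically half the number of measurements. For $K=o(P)$, however, $\ell_1$ minimization fails on such signals at a vanishing fraction of that sparsity. We have not determined the spark of every individual difference-set readout, such as those built from general Singer sets or from the mirrored Paley set $-\mathcal N$. Our identifiability proof also does not provide an efficient decoder.

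\end{document}
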